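\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\seeproof}[1]{{\normalfont[proof on page~\pageref{#1}]}}
\newcommand{\restated}[2]{\medskip\noindent\emph{Theorem~\ref{#1}.} #2}

\title{Three Inputs and Two Messages:\\
A Short Proof that Discrimination Does Not Force Semantic Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two agents can solve a communication task optimally with messages that group
dissimilar inputs together. Ben Zion, Carmeli, Paradise and Belinkov showed that
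this depends on the task: optimal reconstruction protocols are
\emph{semantically consistent}, while optimal discrimination protocols need not
be. Their proof of the second claim finds the best receiver, computes its loss,
and minimizes the result through a convexity calculation. We give a proof that
needs none of these steps. With inputs $-1,0,1$ and two messages, any optimal
sender merges two inputs, and by symmetry we may take these to be $-1$ and $1$.
The argument holds for every number of candidates, with both agents unrestricted.
We also give short proofs of the accompanying results on uniformly distributed
messages and on \emph{spatial meaningfulness}, and repair the example given for
the latter.
\end{abstract}

\section{Introduction}

In emergent communication (EC), a sender and a receiver develop a code by playing
a cooperative game in the tradition of \citet{lewis}. The sender sees an input and
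transmits a discrete message. Two tasks for the receiver are standard.
\begin{description}
\item[Reconstruction] It estimates the input, and pays the squared error.
\item[Discrimination] It locates the input in a list of $d$ candidates, and pays
the logarithmic loss.
\end{description}

\citet{benzion} call a protocol semantically consistent if its messages explain
some of the variance of the input. Their main result separates the two tasks.
With an unrestricted receiver, and provided that a consistent protocol is
available, \textbf{optimality forces consistency in reconstruction but not in
discrimination} (their Theorems~5.2 and~5.5).

The reconstruction half is a variance decomposition. The work lies in the
discrimination half, where an inconsistent sender must be shown to be globally
optimal. The original proof derives the best receiver from Bayes' rule and Gibbs'
inequality, expresses its loss through the function
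$p\mapsto p\,\E\log(1+\Bin(d-1,p))$, proves that this function is convex by
manipulating binomial sums, and checks the KKT conditions. Even when specialized
to $d=2$, that route has to find the receiver, evaluate its loss and minimize it.

We show that \textbf{the pigeonhole principle and a permutation suffice}. Take any
optimal pair of agents for three equally likely inputs $-1,0,1$ and two messages.
Two inputs share a message. Renaming the inputs does not affect the
discrimination loss, so we may suppose that they are $-1$ and $1$. The message can
then be computed from $|x|$, so the sender $x\mapsto|x|$ is optimal as well. Both
of its classes have mean zero, so it explains no variance. We never have to
determine the optimal receiver or the optimal loss.

To retain the full strength of the original analysis, we also prove its other
conclusions about these two games: uniformly distributed messages are always
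optimal for discrimination (their Corollary~5.4), and the separation persists for
spatial meaningfulness (their Theorems~6.1 and~6.2). We use the definitions of
\citet{benzion} and none of their results.

\section{Background and related work}

\subsection{Optimal protocols in Lewis games}

The statements proved here are due to \citet{benzion}, and we know of no later
proof of them. On the reconstruction side our arguments are theirs in compressed
form. The underlying role of conditional means is familiar from $k$-means
\citep{macqueen} and from Voronoi languages \citep{jager}. The device of giving
$x$ and $-x$ the same message is also theirs; they use it on twelve inputs. Our
contribution is the way optimality is established. Games with three states and two
signals are a standard illustration of a signaling bottleneck \citep{skyrms}.

\subsection{Symmetry of contrastive objectives}

The closest precedent for our method is \citet{saunshi}, who permute the
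embeddings of examples to obtain minimizers of a contrastive loss that are poor
for linear classification. \citet{robinson} similarly exhibit minimizers of the
limiting InfoNCE loss that suppress a chosen feature. More recently,
\citet{denamganai} relabels messages, rather than inputs, to show that
reconstruction scores cannot detect a change of convention. Our observation is
that on three points a permutation carries \emph{any} optimal sender to a
semantically inconsistent one.

\subsection{Convexity of binomial expectations}

The convexity calculation printed in \citet{benzion} is credited there to
MathOverflow question 466993. Our main proof uses no convexity. For the
supplementary result on uniform messages we use the classical argument that
Bernstein polynomials preserve convexity \citep{lorentz}, and include its proof.
See \citet{rinott} for more general inequalities for multinomial counts.

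\section{Notation and task definitions}

\subsection{General notation}

The input $X$ is a random vector in a bounded set $\cX\subset\mathbb{R}^{d_x}$. We
exclude constant inputs, so that $\sigma^2:=\E\|X-\E X\|^2>0$. Messages form a
finite or countable set $M$ in a Euclidean space, with a smallest distance
$\varepsilon_M>0$ between distinct elements. A \emph{sender}, or \emph{protocol},
is a map $S\colon\cX\to M$. All maps are measurable.

A game specifies a class $\Theta$ of senders, a class $\Phi$ of receivers and a
loss $\ell(S,R,x)$. Put $L(S,R)=\E\,\ell(S,R,X)$. A pair is \emph{optimal} if it
minimizes $L$ on $\Theta\times\Phi$, and a sender is optimal if it belongs to such
a pair. A sender is \emph{synchronized} with $R$ if it minimizes $L(\cdot,R)$ on
$\Theta$. A class is \emph{unrestricted} if it contains all maps of the relevant
type.

\subsection{Task definitions}

\paragraph{Reconstruction.}
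A receiver maps each message to a point of $\mathbb{R}^{d_x}$, and
$\ell(S,R,x)=\|x-R(S(x))\|^2$.\footnote{Outputs may equally be confined to the
convex hull of $\cX$. \citet{benzion} write $R\colon M\to\cX$, but take $R(m)$ to
be a conditional mean, which can lie outside a nonconvex $\cX$. We allow these
outputs, as they do. Appendix~\ref{app:range} shows that the theorem is false
otherwise.}

\paragraph{Discrimination.}
Fix $d\ge2$. The candidates $X_1,\dots,X_d$ are independent copies of $X$, and the
target position $T$ is uniform on $\{1,\dots,d\}$ and independent of them. A
receiver maps $M\times\cX^d$ to probability vectors in $\mathbb{R}^d$, and
\begin{equation}\label{eq:loss}
L(S,R)=\E\bigl[-\log R\bigl(S(X_T),X_1,\dots,X_d\bigr)_T\bigr]\in[0,\infty].
\end{equation}
The loss $\ell(S,R,x)$ is the same expectation with the target $X_T$ set to $x$.

\section{Semantic consistency: the variance a message explains}

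The variance that a sender leaves unexplained is
\[
W(S)=\E\bigl\|X-\E[X\mid S(X)]\bigr\|^2 .
\]

\begin{definition}[{\citep[Definition~3]{benzion}}]
A sender $S$ is \emph{semantically consistent} if $W(S)<\sigma^2$.
\end{definition}

In particular, a sender is inconsistent if the conditional mean of the input is
the same for every message.

\section{Must an optimal protocol be semantically consistent?}

The answer is \textbf{yes} for reconstruction and \textbf{no} for discrimination.
Theorems~\ref{thm:reco} and~\ref{thm:disc} together form the main result. Complete
proofs appear in Appendix~\ref{app:proofs}.

\subsection{Reconstruction results}

The least loss that a receiver can achieve with sender $S$ is $W(S)$. This gives
Theorem~5.2 of \citet{benzion}.

\begin{theorem}\label{thm:reco}\seeproof{pf:reco}
In a reconstruction game with unrestricted $\Phi$, if some sender in $\Theta$ is
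semantically consistent, then so is each optimal sender.
\end{theorem}

\subsection{Discrimination results}

Their Theorem~5.5 asserts that this implication fails in some discrimination game.
Three inputs are enough.

\begin{theorem}\label{thm:disc}\seeproof{pf:disc}
For any $d\ge2$, consider the discrimination game with $X$ uniform on
$\cX=\{-1,0,1\}$, $M=\{0,1\}$, and unrestricted $\Theta$ and $\Phi$. The sender
$x\mapsto|x|$ is optimal and is not semantically consistent, although $\Theta$
contains a consistent sender.
\end{theorem}

The original proof passes through the following fact, their Corollary~5.4.
Theorem~\ref{thm:disc} does not depend on it, but it is of separate interest
because it applies to every input distribution.

\begin{theorem}\label{thm:uniform}\seeproof{pf:uniform}
In a discrimination game with finite $M$ and unrestricted $\Phi$, each
$S\in\Theta$ for which $S(X)$ is uniform on $M$ is optimal.
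\end{theorem}

Here the saving comes from averaging over the target position first. A message
shared by $k$ candidates then contributes a multiple of $k\log k$, which is
already convex in $k$.

\section{A second test: distances in the message space}

The next notions are Definitions~4--6 of \citet{benzion}. Let $X'$ be an
independent copy of $X$, so that $\E\|X-X'\|^2=2\sigma^2$, and fix
$\varepsilon_0\ge\varepsilon_M$.

\begin{definition}
A sender $S$ is \emph{$\varepsilon_0$-spatially meaningful} if
\begin{equation}\label{eq:spatial}
\E\Bigl[\|X-X'\|^2\Bigm|\|S(X)-S(X')\|\le\varepsilon\Bigr]<2\sigma^2
\qquad\text{for all }0<\varepsilon\le\varepsilon_0 .
\end{equation}
\end{definition}

\begin{definition}
A receiver is \emph{simple} if it is Lipschitz on its domain, for the Euclidean
norms, with constant $(\sqrt2-1)\sigma/(2\varepsilon_0)$.
\end{definition}

\begin{definition}
Let $L_0$ be the least expected loss of a constant receiver. A receiver $R$ is
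\emph{non-degenerate} if $\ell(S,R,x)\le L_0/4$ for all $x\in\cX$ and all $S$
synchronized with $R$.
\end{definition}

\subsection{Results}

\begin{theorem}\label{thm:recospatial}\seeproof{pf:recospatial}
In a reconstruction game, a sender synchronized with a simple, non-degenerate
receiver is $\varepsilon_0$-spatially meaningful.
\end{theorem}

\begin{theorem}\label{thm:discspatial}\seeproof{pf:discspatial}
For any $d\ge2$, some discrimination game with unrestricted $\Theta$ and $\Phi$
has an optimal pair $(S,R)$ with these properties. The receiver is non-degenerate,
and simple for $\varepsilon_0=\varepsilon_M$. The sender, which is synchronized
with it, is neither semantically consistent nor spatially meaningful at any
threshold.
\end{theorem}

Our example adapts the original one, whose receiver does not meet the Lipschitz
bound (Appendix~\ref{app:lipschitz}). We move the inputs far enough from the
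origin that every receiver is simple.

\section{Limitations}

The simplification concerns discrimination; the reconstruction proofs contain no
new idea. The symmetry argument needs equally likely inputs and classes of agents
that are closed under relabeling. It does not yield Theorem~\ref{thm:uniform}, for
which we still use convexity. As in the original, the results describe exact
optima and do not predict which optimum training will reach.

\section{Conclusion}

With equally likely inputs, the discrimination loss is unchanged when the inputs
are renamed, whereas semantic consistency depends on where they lie. On three
points this mismatch already proves that an optimal protocol can be inconsistent.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Semantic consistency proofs}

This subsection is the entire proof of the main result.

\subsubsection*{Reconstruction}

\restated{thm:reco}{With $\Phi$ unrestricted, if some $S_0\in\Theta$ is
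consistent, then so is each optimal sender.}

\begin{proof}\phantomsection\label{pf:reco}
The conditional mean minimizes squared error, so $\min_R L(S,R)=W(S)$ for every
sender $S$. An optimal $S$ therefore has $W(S)\le W(S_0)<\sigma^2$.
\end{proof}

\subsubsection*{Discrimination}

\restated{thm:disc}{With $X$ uniform on $\{-1,0,1\}$, $M=\{0,1\}$ and unrestricted
agents, the sender $x\mapsto|x|$ is optimal and inconsistent, and a consistent
sender exists.}

\begin{proof}\phantomsection\label{pf:disc}
An optimal pair $(S,R)$ exists: there are finitely many senders, and for each of
them $L$ is a continuous map from the compact set of receivers (a finite product
of simplices) to $[0,\infty]$.

Two of the three inputs share a message under $S$. Choose a permutation $\pi$ of
$\cX$ that takes $-1$ and $1$ to these two inputs. Then $S(\pi(|x|))=S(\pi(x))$
for all $x\in\cX$. Using $M\subset\cX$, define
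\[
R'(m,x_1,\dots,x_d)=R\bigl(S(\pi(m)),\pi(x_1),\dots,\pi(x_d)\bigr).
\]
By \eqref{eq:loss},
\[
L(|\cdot|,R')
=\E\bigl[-\log R\bigl(S(\pi(X_T)),\pi(X_1),\dots,\pi(X_d)\bigr)_T\bigr]
=L(S,R),
\]
because the $\pi(X_j)$ are again uniform, and independent of each other and of
$T$. Hence $x\mapsto|x|$ is optimal.

This sender is inconsistent, since $\E\bigl[X\bigm||X|\bigr]=0$. The sender
$x\mapsto\mathbf{1}\{x=1\}$ is consistent, since it has $W=1/6<2/3=\sigma^2$.
\end{proof}

\begin{remark}
The proof applies unchanged if $-\log$ is replaced by any continuous function
$[0,1]\to[0,\infty]$, such as the error probability $q\mapsto1-q$. It also covers
the receivers of \citet[Appendix~F]{benzion} that apply a softmax to the cosines
between a message embedding $u(m)$ and candidate embeddings $v(x_j)$, with $u$ and
$v$ arbitrary maps into a fixed unit sphere. This class is compact, and $R'$
belongs to it, with embeddings $u\circ S\circ\pi$ and $v\circ\pi$.
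\end{remark}

\subsection{Proof for uniformly distributed messages}

Given a sender $S$, let $R_S(m,x_1,\dots,x_d)$ be uniform on the positions $j$
with $S(x_j)=m$, or on all positions if there are none.

\restated{thm:uniform}{With $M$ finite and $\Phi$ unrestricted, a sender whose
message is uniform on $M$ is optimal.}

\begin{proof}\phantomsection\label{pf:uniform}
Put $h(k)=k\log k$, with $h(0)=0$, and $g(p)=\E\,h(\Bin(d,p))$. Take any pair
$(S,R)$ and let $p_m=P(S(X)=m)$. The number of positions $j$ with $S(X_j)=m$ is
$\Bin(d,p_m)$. By the AM--GM inequality, $k\ge1$ nonnegative numbers with sum at
most $1$ have product at most $k^{-k}$, so their negative logarithms sum to at
least $h(k)$. Summing over the values of $T$ in \eqref{eq:loss} thus gives
\begin{equation}\label{eq:count}
d\cdot L(S,R)
=\sum_{m\in M}\E\sum_{j:\,S(X_j)=m}-\log R(m,X_1,\dots,X_d)_j
\;\ge\;\sum_{m\in M}g(p_m),
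\end{equation}
with equality for $R=R_S$.

For any function $f$ on $\{0,\dots,r\}$, we have
$\frac{\partial}{\partial p}\E f(\Bin(r,p))=r\,\E[f(B+1)-f(B)]$ with
$B\sim\Bin(r-1,p)$: differentiate in the bias of each of the $r$ coins separately,
and add. Applying this twice,
\[
g''(p)=d(d-1)\,\E\bigl[h(B+2)-2h(B+1)+h(B)\bigr]\ge0,
\qquad B\sim\Bin(d-2,p),
\]
since $h$ is convex. By Jensen's inequality, the right side of \eqref{eq:count} is
at least $|M|\,g(1/|M|)$. If $S(X)$ is uniform, the pair $(S,R_S)$ attains this
bound.
\end{proof}

\begin{remark}
The identity $k\binom dk=d\binom{d-1}{k-1}$ gives
$g(p)/d=p\,\E\log(1+\Bin(d-1,p))$. Hence \eqref{eq:count}, which also holds for
countable $M$, recovers the objective in Lemma~5.3 of \citet{benzion}.
\end{remark}

\subsection{Spatial meaningfulness proofs}

\restated{thm:recospatial}{In reconstruction, a sender $S$ synchronized with a
simple, non-degenerate $R$ is $\varepsilon_0$-spatially meaningful.}

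\begin{proof}\phantomsection\label{pf:recospatial}
The best constant is $\E X$, so $L_0=\sigma^2$, and non-degeneracy gives
$\|x-R(S(x))\|\le\sigma/2$ for all $x$. If $\|S(x)-S(x')\|\le\varepsilon_0$,
simplicity and the triangle inequality give
\[
\|x-x'\|\le\frac{\sigma}{2}+\frac{(\sqrt2-1)\sigma}{2}+\frac{\sigma}{2}
=\frac{\sqrt2+1}{2}\,\sigma<\sqrt2\,\sigma .
\]
Squaring and averaging yields \eqref{eq:spatial}. The conditioning event there has
positive probability, since it contains $\{S(X)=S(X')\}$ and $M$ is countable.
\end{proof}

\restated{thm:discspatial}{In discrimination, an optimal pair can have a simple,
non-degenerate receiver and a sender that is neither consistent nor spatially
meaningful.}

\begin{proof}\phantomsection\label{pf:discspatial}
Let $n=4(d-1)$ and $M=\{7,8,\dots,n+6\}$, so that $\varepsilon_0=\varepsilon_M=1$.
Let $X$ be uniform on $\cX=M\cup(-M)$, and take $S(x)=|x|$ and $R=R_S$. The
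message is uniform, so this pair is optimal by the proof of
Theorem~\ref{thm:uniform}. In particular, $S$ is synchronized with $R$.

\emph{Simplicity.} Distinct arguments of $R$ are integer vectors, and so are at
least $1$ apart. Probability vectors are at most $\sqrt2$ apart. Thus $R$ is
$\sqrt2$-Lipschitz, and $\sqrt2<7(\sqrt2-1)/2\le(\sqrt2-1)\sigma/2$.

\emph{Non-degeneracy.} A constant output $q$ has loss
$-\frac1d\sum_j\log q_j\ge\log d$ by AM--GM, so $L_0\ge\log d$. On target $x$, our
pair never pays more than $\log d$. It pays nothing unless another candidate has
absolute value $|x|$, which has probability at most $(d-1)/n=1/4$. Hence
$\ell(S,R,x)\le L_0/4$. Since $\Theta$ is unrestricted and every input has
positive probability, a synchronized sender minimizes the loss at each input
separately. All synchronized senders therefore have the same loss at $x$ as $S$.

\emph{The sender.} The sign of $X$ is fair and independent of $|X|$. So
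$\E[X\mid S(X)]=0$, and $S$ is inconsistent. For $0<\varepsilon<1$, the condition
in \eqref{eq:spatial} is $|X|=|X'|$. Given this event, the common absolute value is
uniform on $M$ and the two signs are fair and independent. The left side of
\eqref{eq:spatial} therefore equals $2\E X^2=2\sigma^2$, and the strict inequality
fails.
\end{proof}

\section{Two details of the original formulation}

\subsection{The range of a reconstruction receiver}\label{app:range}

Theorem~\ref{thm:reco} would be false if outputs had to lie in a nonconvex $\cX$.
Give the points of $\cX=\{-1,0,1\}$ the probabilities $\frac14,\frac14,\frac12$,
and let $\Theta$ consist of $x\mapsto|x|$ and a constant sender. The first has
conditional means $0$ and $\frac13$, so it is consistent. The second has
conditional mean $\frac14$ and is inconsistent. The point of $\cX$ nearest to each
of these three means is $0$. For either sender, then, always answering $0$ is a
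best $\cX$-valued receiver, and both senders are optimal.

\subsection{The Lipschitz bound in the twelve-point example}\label{app:lipschitz}

The proof of Theorem~6.2 in \citet{benzion} takes $d=2$, $\varepsilon_0=1$,
$M=\{1,\dots,6\}$ and $X$ uniform on $\{\pm1,\dots,\pm6\}$. It bounds the distance
between outputs of the receiver by $1/\sqrt2$. However, that receiver has
$R(1,1,2)=(1,0)$ and $R(2,1,2)=(0,1)$. Its Lipschitz constant is thus at least
$\sqrt2$, while the permitted constant is
$\frac{\sqrt2-1}{2}\sqrt{91/6}<1$. The statement of their theorem is unaffected,
as Theorem~\ref{thm:discspatial} shows.

\end{document}
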